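# Truthful Ensembles in Linear Optimization: A Jury Theorem That Holds Exactly on Zonoidal Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several experts estimate the linear objective of one convex problem, and an ensemble rule turns their reports into one decision. The rule is *truthful* if no expert gains by misreporting or, equivalently, if correcting an expert never makes the decision worse. We prove that truthful rules that are optimal whenever a majority is correct exist for all ensemble sizes if and only if the optimal value function is a limit of sums of linear and hinge functions. This holds for every closed convex feasible set without lines, with objectives ranging over the interior of the cone on which the problem is bounded. For compact sets, the condition says that the set is a zonoid. For compact sets and symmetric additive noise, even known Gaussian noise, truthful rules can be consistent for every objective only on zonoids. On origin-symmetric bodies, the largest fraction of the optimum that they can asymptotically guarantee under Gaussian noise is the reciprocal of the $L_1$-distortion of the value function. For polyhedra, we determine all truthful unanimous rules away from ties.

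## 1. Introduction

Inverse optimization infers an objective from observed decisions. Babier et al. (2021) use it to build consensus. They collect the decisions of several experts for a single linear program, impute one cost vector, and solve the program again. Their motivation is ensemble learning, where combining imperfect members can remove their errors. They support this analogy with experiments, which leaves open when such an ensemble can be guaranteed to work.

For a choice between two options, majority voting has two guarantees. It is right whenever most members are right, which yields Condorcet's jury theorem. In addition, replacing a member by a correct one never hurts. When the members are people, the second property means that nobody gains by distorting a report. Inverse optimization relies on this when it reads a submitted decision as evidence of an objective.

We determine the linear optimization problems in which the two guarantees can coexist. It is known that they do on a sum of segments, where the experts can vote on each segment. We prove that such sums and their limits are the only possibility, and we compute the loss on other compact sets. The rules are not assumed to be continuous, measurable, or of any particular form.

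### 1.1. Motivating application

Babier et al. (2021) combine dose predictions to choose the weights of a multi-objective radiation therapy model. Their four strongest predictors produce better plans than either all eight or the strongest two. A planner would therefore like to know which improvements to an ensemble are safe. If the members are clinicians, the planner would also like exaggeration to be useless.

Our results cover problems with positive objective weights. With two criteria, both guarantees are always attainable. With three, they can already be incompatible, and the centroid of the submitted plans can be the only rule that is truthful, unanimous, and symmetric in the experts.

### 1.2. Contributions

1. For closed convex feasible sets without lines, we characterize when truthful rules can follow every majority for all ensemble sizes, or equivalently satisfy a jury theorem (Theorem 1).
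2. For polyhedra, we describe every truthful unanimous rule at profiles where each expert has a unique optimum (Theorem 2). This identifies the part of the experts' error that no such rule removes (Corollary 2).
3. For compact sets and additive noise with a symmetric density, we show that the response of a large truthful ensemble to weak signals is bounded by a zonoid inside the feasible set (Theorem 3). For full-dimensional sets and noise whose support contains the origin, this gives the exact worst-case asymptotic price of truthfulness (Theorem 4).

The proofs are collected in the Electronic Companion.

## 2. Background on ensemble rules and zonoids

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and contain no line. We write the forward problem as a maximization:
$$\mathbf{FO}(c):\qquad h(c)=\sup\{c\cdot x: x\in K\}.$$
Objectives range over the nonempty open convex cone $C=\operatorname{int}\{c:h(c)<\infty\}$. If $K$ is compact, then $C=\mathbb R^n$. If $K$ consists of the criteria vectors dominated by a compact convex set of plans, then $C$ is the set of positive weight vectors. The *gap* of a decision $x$ under $c$ is $h(c)-c\cdot x$.

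A *rule* for $Q$ experts is a map $f:C^Q\to K$. It is *truthful* if
$$c_q\cdot f(c_q,c_{-q})\ \ge\ c_q\cdot f(c_q',c_{-q})\qquad\text{for all }q,\ c_q,\ c_q',\ c_{-q}.\tag{1}$$
If $c_q$ is the expert's own objective, (1) is strategyproofness. If $c_q$ is the true objective, (1) says that correcting expert $q$ never hurts.

A rule is *unanimous* if it solves $\mathbf{FO}(c)$ when all experts report $c$. It is *majoritarian* if it does so when more than half report $c$. It is *anonymous* if it is invariant under permutations of the experts.

Randomized rules are covered by passing to their mean decision. So are procedures that receive decisions rather than objectives: we compose them with a choice of optimal decision for each $c_q$.

**Example 1.** Let $K=\operatorname{conv}\{e_1,e_2,e_3\}-\mathbb R^3_+$. Return the plan submitted most often, averaging in case of a tie. Suppose that the true objective is $(4,3,1)$ and the submissions are $e_2,e_2,e_3$. The ensemble earns $3$. Correcting the first submission to $e_1$ lowers this to $8/3$.

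For a compact convex set $L$, let $h_L$ be its support function and $w_L(c)=h_L(c)+h_L(-c)$ its width. A *zonotope* is a finite Minkowski sum of segments, and a *zonoid* is a Hausdorff limit of zonotopes. Equivalently, $Z$ is a zonoid if
$$h_Z(c)=x_0\cdot c+\int|z\cdot c|\,d\mu(z)\tag{2}$$
for a finite positive measure $\mu$ on the unit sphere. The support functions of origin-centered zonoids are exactly the functions $\|Tc\|_{L_1}$ with $T$ linear (Bolker 1969; Schneider 2014, Section 3.5).

We call $K$ *zonoidal* if $h$ is a pointwise limit on $C$ of finite sums
$$x_0\cdot c+\sum_i(z_i\cdot c)_+.\tag{3}$$
A compact set is zonoidal exactly when it is a zonoid. Every problem with two positively weighted criteria is zonoidal, because a convex function on an interval is a limit of piecewise linear convex functions.

## 3. Truthful linear optimization with an ensemble of experts

### 3.1. Convex feasible sets

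**Theorem 1.** *Let $o\in C$ be a point at which $h$ is differentiable, and let $x_o=\nabla h(o)$. The following are equivalent.*

1. *$K$ is zonoidal.*
2. *For every $Q$ there is a truthful majoritarian rule.*
3. *There are truthful rules $f_Q$ with the following property. Whenever the reports are i.i.d. from a finitely supported law that gives some $c$ probability greater than $1/2$, the expected gap under $c$ tends to zero.*
4. *For every $Q$ there is a truthful unanimous rule in which each expert can force the decision $x_o$ by reporting $o$.*

The main step is that Statement 4 implies Statement 1. We perturb a unanimous profile by vectors $p_1,\dots,p_Q$. This splits $h$ into $Q$ convex functions, one for each expert. The veto in Statement 4 forces the Hessian of the $q$th function to pair $p_r-p_q$ and $p_s-p_q$ nonnegatively. When the $p_q$ are dense on a sphere, that function can bend appreciably only in direction $p_q$. Hence $h$ is nearly a sum of convex functions of one variable.

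### 3.2. Polyhedral feasible sets

Let $K=P$ be a polyhedron with vertex set $V$ and recession cone $\operatorname{rec}P$. The *cell* $N(v)$ is the open cone of objectives whose unique optimum is $v$.

A unit vector $z$ is a *ballot* if $z^\perp$ meets $C$ but meets no cell. We keep one vector from each pair $\pm z$. Let $\sigma_z(v)=1$ if $z\cdot c>0$ on $N(v)$, and $\sigma_z(v)=0$ otherwise. Thus an optimal decision reveals the expert's vote on each ballot. Every ballot is parallel to a bounded edge, so there are finitely many.

**Theorem 2.** *Let $f$ be a truthful unanimous rule on $P$. There are polytopes $P_1,\dots,P_Q$ and, for each ballot $z$, a nondecreasing function $g_z:\{0,1\}^Q\to\mathbb R$ with $g_z(\mathbf 0)=0$, such that*
$$P=\operatorname{rec}P+\sum_qP_q+\sum_z\,[0,\,g_z(\mathbf 1)z]\tag{4}$$
*and, whenever $c_q\in N(v_q)$ for all $q$,*
$$f(c_1,\dots,c_Q)=\sum_qX_q(v_q)+\sum_z g_z\big(\sigma_z(v_1),\dots,\sigma_z(v_Q)\big)\,z.\tag{5}$$
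*Here $X_q(v)$ is the unique optimum over $P_q$ for objectives in $N(v)$. Conversely, for any such data satisfying (4), formula (5) extends to a truthful unanimous rule.*

Each expert therefore controls one Minkowski summand, and the remaining segments are put to votes. Away from ties, the rule uses only the experts' optimal decisions, even if it is told their objectives.

**Corollary 1.**

1. *For $Q\ge3$, a truthful majoritarian rule exists on $P$ if and only if $P$ is the sum of $\operatorname{rec}P$ and a zonotope.*
2. *If $P$ has no ballot, every anonymous truthful unanimous rule returns the centroid of $v_1,\dots,v_Q$ when $c_q\in N(v_q)$ for all $q$.*
3. *If $P$ is a full-dimensional polytope with no ballot and $Q\ge n+1$, no procedure that imputes a nonzero objective and then solves the forward problem is anonymous, truthful and unanimous.*

The polyhedron of Example 1 has no ballot, since each plane $c_i=c_j$ meets the third cell. So Statement 2 applies to it.

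In general, let $\ell_z$ be the shortest length of a bounded edge parallel to the ballot $z$, and set
$$Y(v)=v-\sum_z\ell_z\sigma_z(v)z.$$
This is the part of a decision that cannot be put to a vote.

**Corollary 2.** *Let $v^*$ be an optimal vertex for $c^*\in C$. Suppose that the reports are i.i.d. and almost surely have unique optima $v_q$. For every $Q$, every truthful unanimous rule has expected gap under $c^*$ at least*
$$\gamma=\mathbb E\big[c^*\cdot(Y(v^*)-Y(v_1))\big].$$
*If $\Pr[\sigma_z(v_1)=\sigma_z(v^*)]>1/2$ for every ballot, there are such rules whose expected gap tends to $\gamma$.*

Without ballots, $\gamma$ is the expected gap of a single expert, so the ensemble gains nothing.

### 3.3. Summary of results and comparison with literature

| Feasible set | Requirement besides truthfulness | Conclusion |
|---|---|---|
| Closed, convex, no lines | Majoritarian for every $Q$ | Possible exactly on zonoidal sets |
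| Pointed polyhedron | Unanimous | Formula (5), away from ties |
| Convex body (Section 4) | Consistent for every objective under admissible noise | Possible exactly on zonoids |

In inverse optimization, Babier et al. (2021) show that their duality gap models reduce to the centroid when the data are feasible. Ahmadi et al. (2026) prove consistency of a pooled estimator under additive noise in the decisions. These results do not impose (1).

The building blocks of (5) come from social choice. Gibbard (1977) shows that strategyproof ordinal lotteries are mixtures of one-voter rules and two-outcome votes. Barberà et al. (1998) construct such mixtures for cardinal preferences and analyze smooth rules. Our Lemma EC.1 is a weak form of the familiar first-order approach to incentive constraints. Filos-Ratsikas and Miltersen (2014) point out that the lack of a cardinal characterization obstructs bounds for general truthful rules. Our Theorems 1 and 3 do not need one.

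On a simplex, Theorem 2 gives the random dictatorship theorem of Hylland (1980) away from ties; see also Dutta et al. (2007). Its votes are analogous to those of Moulin (1980) and Barberà et al. (1991). The median spaces of Nehring and Puppe (2007) play a role in discrete voting similar to that of zonoids here.

Two recent papers are closest. Wojtowicz et al. (2026) show that voting issue by issue on a zonotope is strategyproof and unanimous. This is the construction behind our sufficiency statements. Chen and Wang (2026) study strategyproof choice on strictly convex frontiers and analyze two-agent menus through Minkowski summands. We claim no novelty for the two-expert summand property in Lemma EC.4. The description of summands by edge lengths goes back to Shephard (1963).

To our knowledge, the necessity of zonoidal structure, the classification on all pointed polyhedra, and the exact price below are new.

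## 4. Measuring the price of truthfulness

Let $K$ now be compact. We drop unanimity, so a rule may sacrifice any part of $K$.

Expert $q$ reports $c+\xi_q$, where the $\xi_q$ are i.i.d. We call the noise *admissible* if it has an even density and its support contains the origin. Standard Gaussian noise is an example. The rules may depend on the noise law. Truthful rules are automatically measurable (Lemma EC.1), so for a sequence of them we can define
$$U(c)=\liminf_{Q\to\infty}\ \mathbb E\big[c\cdot f_Q(c+\xi_1,\dots,c+\xi_Q)\big].$$
Without (1), solving the forward problem at the coordinatewise median of the reports achieves $U=h$. Any unavoidable shortfall is therefore due to truthfulness.

### 4.1. The zonoid coefficient

**Theorem 3.** *Let $K$ be compact and the noise admissible. For every sequence of truthful rules there is a zonoid $Z\subseteq K$ such that*
$$\limsup_{t\downarrow0}\frac{U(tc)+U(-tc)}{t}\le w_Z(c)\qquad\text{for all }c.$$
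*Conversely, for every zonoid $Z\subseteq K$ there are truthful rules, not depending on the noise, with $U=h_Z$.*

For a *convex body* $K$, meaning a compact convex set with nonempty interior, define
$$\zeta(K)=\max\{\lambda:\ w_Z\ge\lambda w_K\text{ for some zonoid }Z\subseteq K\}.$$
The maximum exists by compactness.

### 4.2. Properties of $\zeta$

**Theorem 4.** *Let $K$ be a convex body and the noise admissible. The maxima below are over all sequences of truthful rules.*

1. ***Optimality:*** $\displaystyle\max\ \inf_{c\ne0}\frac{U(c)+U(-c)}{w_K(c)}=\zeta(K)$.
2. ***Consistency:*** *$U=h$ is attainable if and only if $K$ is a zonoid.*
3. ***Distortion:*** *If $K=-K$, then*
$$\max\ \inf_{c\ne0}\frac{U(c)}{h(c)}=\zeta(K)=\frac1{d_1(K)},$$
*where $d_1(K)$ is the least distortion of a linear embedding of the normed space $(\mathbb R^n,h)$ into $L_1$.*
4. ***Boundedness:*** *$1/n\le\zeta(K)\le1$, and $\zeta(K)\ge n^{-1/2}$ if $K=-K$.*

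The infima include objectives that are small relative to the noise, and the upper bounds use such objectives. Corollary 2, in contrast, applies at every signal strength but assumes unanimity.

### 4.3. Examples

**Example 2 (a budget constraint).** Let $K=\{x:\|x\|_1\le1\}$. Suppose that $\lambda K\subseteq Z\subseteq K$, with $Z$ as in (2) and $x_0=0$. For a uniform sign vector $s$, the inequality $\mathbb E|z\cdot s|\ge\|z\|_2/\sqrt2$ (Szarek 1976) gives
$$1\ge\mathbb E\,h_Z(s)\ge\frac1{\sqrt{2n}}\sum_ih_Z(e_i)\ge\lambda\sqrt{n/2}.$$
Hence $n^{-1/2}\le\zeta(K)\le(2/n)^{1/2}$. Arbitrarily many unbiased experts can truthfully guarantee only a $\Theta(n^{-1/2})$ fraction of the optimum.

**Example 3 (a simplex).** Each barycentric coordinate has width $1$ on the simplex. On a zonoid inside it, the width is at most twice that coordinate's value at the zonoid's center. Hence $\zeta\le2/(n+1)$. Both lower bounds in Theorem 4 therefore have the right order.

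## 5. Conclusion

Whether an ensemble can be both safe to correct and able to follow its majority depends on the feasible set, and it can do so at every size exactly when that set is zonoidal. On other origin-symmetric bodies, the worst-case asymptotic loss is an embedding constant. On other polyhedra, truthful unanimous rules retain an explicit part of the individual error. An ensemble method that removes this error must give up unanimity or allow some correction of a member to make the decision worse.

# Electronic Companion

## EC.1. Auxiliary results

For a map $f:C^Q\to\mathbb R^n$ satisfying (1), put $h_f(c)=c\cdot f(c,\dots,c)$. Changing reports to $c$ one at a time never lowers $c\cdot f$. This has two consequences.

- Every outcome $y$ satisfies $c\cdot y\le h_f(c)$. Hence $h_f$ is convex and positively homogeneous.
- *Merging* a block of experts, so that they share one report, gives a truthful map with the same $h_f$.

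Fixing reports, averaging maps, and taking pointwise limits also preserve (1).

**Lemma EC.1.** *Let $f$ be truthful.*

*(a) If all reports lie in a compact set $D\subset C$, then $|f|$ is bounded in terms of $D$, the number of distinct reports, and the maximum of $|h_f|$ on a fixed compact neighborhood of $D$ in $C$.*

*(b) If $h_f$ is differentiable at $u$, then $f(c_1,\dots,c_Q)\to\nabla h_f(u)$ as all $c_q\to u$.*

*(c) The map $f$ is Lebesgue measurable. Its distributional Jacobian $A_q=\nabla_qf$ in the variable $c_q$ is a symmetric positive semidefinite matrix of measures, and $A_qc_q=0$. Each tensor $\nabla_rA_q$ is fully symmetric. For $r\ne q$,*
$$(c_q\cdot\nabla_r)A_q=(c_r\cdot\nabla_r)A_q=0.\tag{6}$$

*Proof.* (a) Merge experts with equal reports. Suppose $|h_f|\le H$ on the closed $\varepsilon$-neighborhood of $D$. If an outcome $y$ satisfies $c\cdot y\ge-M$ for some $c\in D$, then testing against $c+\varepsilon y/|y|$ gives $|y|\le(H+M)/\varepsilon$.

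Let $y_k$ be the outcome when experts $1,\dots,k$ report $c_k$ and the others keep their reports. Then $c_Q\cdot y_Q\ge-H$ and $c_k\cdot y_k\ge c_k\cdot y_{k+1}$. This bounds $y_Q,\dots,y_1$ in turn, and $y_1$ is the given outcome.

(b) Let $M$ bound $|f|$ near $(u,\dots,u)$. By (1), replacing $c_q$ by $u$ raises $u\cdot f$ by at most $2M|c_q-u|$. Every limit point $y$ therefore satisfies $u\cdot y=h_f(u)$ and $c\cdot y\le h_f(c)$ on $C$. So $y$ is a subgradient of $h_f$ at $u$.

(c) The function $H_q=c_q\cdot f$ is finite and convex in $c_q$, with subgradient $f$. By induction on $Q$, it is measurable in $c_{-q}$ for each fixed $c_q$. Being continuous in $c_q$, it is jointly measurable. The set where its partial derivatives in $c_q$ exist is measurable, has full measure by Fubini's theorem, and on it $f=\nabla_qH_q$.

Thus $f$ is measurable, and $A_q=\nabla_q^2H_q$ is symmetric and positive semidefinite. Expanding $\nabla_q(c_q\cdot f)=f$ gives $A_qc_q=0$. The tensor $\partial_{r,k}\partial_{q,j}f_i$ is symmetric in $(i,j)$ and in $(i,k)$, hence fully symmetric. By this symmetry, the two expressions in (6) equal $\nabla_r(A_qc_q)$ and $\nabla_q(A_rc_r)$, which vanish. ∎

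The first identity in (6) allows us to extend $A_q$ to reports of the other experts that lie outside $C$.

**Lemma EC.2.** *$A_q$ extends to a positive semidefinite matrix of measures $B_q(u;v)$ on $C\times(\mathbb R^n)^{Q-1}$, where $u=c_q$ and $v=(v_r)_{r\ne q}$. Its gradients in $u$ and in each $v_r$ are fully symmetric, and $(v_r\cdot\nabla_{v_r})B_q=0$. As distributions in $(u,p)\in C\times(\mathbb R^n)^Q$,*
$$\sum_qB_q\big(u;(p_r-p_q)_{r\ne q}\big)=\nabla^2h_f(u).\tag{7}$$

*Proof.* For $T\ge0$, let $\Omega_T$ be the set of $(u,v)$ with $u\in C$ and $v_r+Tu\in C$ for all $r$. These open sets increase to $C\times(\mathbb R^n)^{Q-1}$. On $\Omega_T$, define
$$B_q(u;v)=A_q\big(u;(v_r+Tu)_r\big).$$
By the first identity in (6), the derivative of this expression in $T$ vanishes, so the definitions agree. The stated properties of $B_q$ follow from Lemma EC.1(c) and the chain rule. In particular, $B_q$ is invariant under positive scaling of each $v_r$.

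On a relatively compact open set of $(u,p)$, and for small $\varepsilon>0$, let
$$F_\varepsilon(u,p)=f(u+\varepsilon p_1,\dots,u+\varepsilon p_Q).$$
This is a pullback by a surjective linear map, so the chain rule holds for distributions. Using $T=1$ and then scale invariance,
$$\nabla_uF_\varepsilon=\sum_qB_q\big(u+\varepsilon p_q;(\varepsilon(p_r-p_q))_r\big)=\sum_qB_q\big(u+\varepsilon p_q;(p_r-p_q)_r\big).$$
As $\varepsilon\to0$, the right side tends to the left side of (7). By Lemma EC.1(a) and (b), $F_\varepsilon\to\nabla h_f(u)$ boundedly almost everywhere. ∎

**Proposition EC.3.** *Let $o$ and $x_o$ be as in Theorem 1. Suppose that for every $Q$ there is a truthful unanimous rule such that, for each $r$, $f=x_o$ when $c_r=o$, for almost every $c_{-r}$. Then $K$ is zonoidal.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$.

**Step 1: a sign inequality.** We show that, for distinct $q,r,s$,
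$$v_s^\top B_qv_r\ge0.\tag{8}$$
Let $\tau^r_t$ denote the substitution of $v_r+to$ for $v_r$. We first claim that $\tau_t^r(B_qv_r)\to0$ in distributions as $t\to\infty$.

Put $E=c_r\cdot(f-x_o)$, so that $A_qc_r=\nabla_qE$. The veto and (1) give
$$0\le E\le h(c_r)-c_r\cdot x_o\quad\text{almost everywhere.}$$
Take a test function supported in $\Omega_T$. Since $A_qc_q=0$, the distribution $\tau_t^r(B_qv_r)$ equals $\nabla_qE$ evaluated at
$$c_q=u,\qquad c_r=v_r+Tu+to,\qquad c_j=v_j+Tu\quad(j\ne q,r).$$
In the variables $c$, the test function is a fixed function translated by $to$ in $c_r$. Integration by parts bounds the pairing by a constant times
$$\sup_{y\in D}\big[h(y+to)-(y+to)\cdot x_o\big]=\sup_{y\in D}\ t\big[h(o+y/t)-h(o)-x_o\cdot y/t\big],$$
where $D\subset C$ is a fixed compact set. This tends to zero because $h$ is differentiable at $o$, which proves the claim.

Full symmetry and $(v_r\cdot\nabla_{v_r})B_q=0$ give $\nabla_{v_r}(B_qv_r)=B_q$. Hence $\frac{d}{dt}\tau_t^r(B_qv_r)=\tau_t^r(B_qo)$, and by the claim
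$$B_qv_r=-\int_0^\infty\tau_t^r(B_qo)\,dt.$$
The same formula for $s$ gives
$$o^\top B_qv_s=-\int_0^\infty\tau^s_t(o^\top B_qo)\,dt\le0.$$
Consequently $v_s^\top B_qv_r=-\int_0^\infty\tau^r_t(v_s^\top B_qo)\,dt\ge0$, which is (8).

**Step 2: pieces that bend in one direction.** Fix $0<\delta<1/2$, and choose a sufficiently fine finite net $a_1,\dots,a_Q$ of the unit sphere. Short chords of a sphere are nearly tangent. Therefore, for every $q$ and every unit vector $\xi\perp a_q$, there are distinct $r,s\ne q$ such that the unit vectors along $p_r-p_q$ and $p_s-p_q$ are within $\delta$ of $\xi$ and $-\xi$. This holds for all $p$ in one small neighborhood of $(a_1,\dots,a_Q)$.

On that neighborhood, (8) and positive semidefiniteness imply
$$\xi^\top B_q\xi\le(2\delta+\delta^2)\operatorname{tr}B_q\le3\delta\operatorname{tr}B_q,\tag{9}$$
where $B_q$ is evaluated as in (7).

Fix a compact convex set $D\subset C$ and a nonnegative mollifier $\chi$ with $D'=D-\operatorname{supp}\chi\subset C$. Average the $q$th term of (7) against a smooth probability density in $p$ supported in the neighborhood above, and convolve it with $\chi$ in $u$.

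The result $G_q$ is smooth and positive semidefinite on a convex neighborhood of $D$, and its gradient is fully symmetric. By the Poincaré lemma applied twice, $G_q=\nabla^2h_q$ for a smooth convex function $h_q$. Normalize $\nabla h_q$ to vanish at some point of $D$. By (7), $h*\chi-\sum_qh_q$ is affine.

Let $m_q=\max_D\operatorname{tr}G_q$. Before convolution, the traces are positive measures that sum to $\Delta h$. Hence
$$\sum_qm_q\le\|\chi\|_\infty\,(\Delta h)(D'),\tag{10}$$
and this bound is independent of $\delta$ and $Q$.

**Step 3: approximation by hinges.** For unit $\xi\perp a_q$, inequality (9) gives
$$|G_q\xi|^2\le(\operatorname{tr}G_q)\,\xi^\top G_q\xi\le3\delta m_q^2\quad\text{on }D.$$
Thus $|\partial_\xi h_q|\le\sqrt{3\delta}\,m_q\operatorname{diam}D$. So $h_q$ varies by at most $\sqrt{3\delta}\,m_q(\operatorname{diam}D)^2$ on each slice $D\cap\{a_q\cdot u=t\}$.

The minimum $\phi_q(t)$ of $h_q$ over that slice is a continuous convex function of $t$. By (10), $h*\chi$ is within $O(\sqrt\delta)$ on $D$ of an affine function plus $\sum_q\phi_q(a_q\cdot u)$.

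Approximate each $\phi_q$ by a piecewise linear interpolant. Let $\delta\to0$, then shrink $\chi$, and then let $D$ exhaust $C$. It follows that $h$ is a locally uniform limit of functions
$$g(u)=b+x_0\cdot u+\sum_i(z_i\cdot u-t_i)_+.$$

**Step 4: homogenization.** If $C\ne\mathbb R^n$, choose $e$ with $e\cdot c>0$ on $C$. The functions $(e\cdot c)\,g\big(c/(e\cdot c)\big)$ have the form (3) and converge to $h$.

If $C=\mathbb R^n$, suppose $|g-h|\le\eta$ on the ball of radius $4$. Using $y_+=y+(-y)_+$, arrange that all $t_i\ge0$. Then $|b|\le\eta$. Homogeneity of $h$ gives
$$g(2u)-2g(u)+g(0)\le4\eta\qquad\text{for }|u|\le2.$$
Each hinge contributes a nonnegative amount to the left side, and contributes exactly $t_i$ when $z_i\cdot u\ge t_i$. If $t_i<|z_i|$, this happens on at least a fraction $\kappa_n>0$ of that ball. Averaging over $u$ gives
$$\sum_{i:\,t_i<|z_i|}t_i\le4\eta/\kappa_n.$$
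The other hinges vanish on the unit ball. Delete them, and set $b$ and the remaining $t_i$ to zero. The result has the form (3) and is within $(2+4/\kappa_n)\eta$ of $h$ on the unit ball. ∎

For the last lemma, let $C=\mathbb R^n$. The *menu* of a block of experts, given the other reports, is the closed convex hull of the outcomes that the block can produce. Its support function at $c$ is $c\cdot f$ with the whole block reporting $c$. Call $v$ *regular* for $f$ if $h_f$ is differentiable at both $v$ and $-v$. Almost every vector is regular.

**Lemma EC.4.** *Let $f$ be truthful on $\mathbb R^n$, and let $S,T_1,\dots,T_m$ be disjoint blocks. Fix the reports of all remaining experts at regular vectors. Let $T_j$ report $s_jv_j$, where the $s_j$ are independent uniform signs. Then the expected width function of the menu of $S$ is the same for all regular $v_1,\dots,v_m$.*

*Proof.* First let $Q=2$, and let $M_q(v)$ be the menu of expert $q$ when the other expert reports $v$. Here $B_q=A_q$, so integrating (7) in $u$ gives a bounded function $y$ with
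$$f(u,v)+f(-v,u)=\nabla h_f(u)+y(v)\quad\text{almost everywhere.}\tag{11}$$
Take the inner product with $u$. For almost every $v$, the function $h_{M_1(v)}+h_{M_2(-v)}-h_f$ is then linear. In particular, $h_f-h_{M_q(v)}$ is convex for $q=1,2$ and almost every $v$.

Subtracting (11) at $(-v,u)$ from (11) at $(u,v)$ gives
$$f(u,v)-f(-u,-v)=\alpha(u)+\beta(v)$$
almost everywhere, for some functions $\alpha,\beta$. The left side is odd in $(u,v)$, so $\beta(v)+\beta(-v)$ is almost everywhere constant. Therefore
$$w_{M_1(v)}(u)+w_{M_1(-v)}(u)=u\cdot\big[2\alpha(u)+\beta(v)+\beta(-v)\big]\tag{12}$$
for almost every $(u,v)$. So the left side is the same function of $u$ for almost every $v$.

We extend both conclusions to every regular $v$. If a sum of two convex functions is differentiable at a point, so is each of them. Hence, for almost every $u$, $h_{M_2(u)}$ is differentiable at $v$, and $f(u,v')\to f(u,v)$ as $v'\to v$. The menus are uniformly bounded, so $M_1(v')\to M_1(v)$. The same holds at $-v$. Thus $h_f-h_{M_1(v)}$ is convex, and the left side of (12) is the same function of $u$, for all regular $v$.

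For general $Q$, merge a block and its complement into two experts. The convexity just proved shows that, after the block is fixed at a regular report, regular vectors remain regular for the resulting rule. We may therefore fix everyone outside $S\cup T_j$ and apply (12) to the merged experts $S$ and $T_j$. This replaces $v_j$ by any other regular vector without changing the average over $s_j$. Do this for each $j$. ∎

## EC.2. Proofs of statements

### Proof of Theorem 1

*1 implies 2.* For a function $g$ of the form (3), consider the map
$$x_0+\sum_iz_i\,\mathbb 1\{z_i\cdot c_q>0\text{ for more than }Q/2\text{ experts}\}.$$
Each term satisfies (1). The value of the outcome under $c$ is at most $g(c)$, with equality when a majority reports $c$.

Take a sequence of such functions converging to $h$. The convergence is locally uniform by convexity, so Lemma EC.1(a) bounds the outcomes at each profile. By Tychonoff's theorem, the maps have a pointwise cluster point $f$. It satisfies $c\cdot f\le h(c)$ for all $c\in C$, so it takes values in $K$. It is truthful and majoritarian.

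*2 implies 3.* A majority reports $c$ with probability tending to one. By Lemma EC.1(a), the outcomes are bounded uniformly in $Q$.

*3 implies 2.* Fix $k$, let $J_1,J_2,\dots$ be independent and uniform on $\{1,\dots,k\}$, and put
$$F_Q(c_1,\dots,c_k)=\mathbb E\,f_Q(c_{J_1},\dots,c_{J_Q}).$$
This is an average of merged rules, so it is truthful. Statement 3 for point masses gives $h_{F_Q}\to h$. As above, there is a pointwise cluster point. It is truthful, and it is majoritarian by Statement 3.

*2 implies 4.* Take a truthful majoritarian rule for $2Q-1$ experts and fix $Q-1$ reports at $o$.

*4 implies 1.* This is Proposition EC.3. ∎

### Proof of Theorem 2

All edges below are bounded edges of $P$. The *wall* of an edge $(v,v')$ is the intersection of the closures of $N(v)$ and $N(v')$. It spans $(v'-v)^\perp$, and its relative interior lies in $C$. We use two facts.

- **Connectivity.** If $W\subseteq C$ is open and convex, the vertices whose cells meet $W$ are connected by edges whose walls meet $W$. To see this, follow a generic segment in $W$.
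- **Summands.** Call $X:V\to\mathbb R^n$ *edge-monotone* if $X(v')-X(v)$ is a nonnegative multiple of $v'-v$ on every edge. Then $X(v)$ uniquely maximizes every $c\in N(v)$ over $\operatorname{conv}X(V)$. Indeed, every vertex is joined to $v$ by an edge path on which $c$ strictly increases. Along it, $c\cdot X$ strictly increases whenever $X$ changes.

For a ballot $z$, the value of $\sigma_z$ changes along an edge exactly when the edge is parallel to $z$. Both values occur, so such an edge exists by connectivity.

**Step 1: only decisions matter.** Since $h$ is linear on each cell, (7) and positive semidefiniteness give $A_q=0$ wherever $c_q$ lies in a cell. Hence $f$ equals a constant $x$ almost everywhere on $N(v_1)\times\dots\times N(v_Q)$.

For almost every $c_{-1}$ in this product, the convex function $c_1\mapsto c_1\cdot f$ then has gradient $x$ throughout $N(v_1)$. So $f=x$ for every $c_1\in N(v_1)$ and almost every $c_{-1}$. Fix $c_1$ and repeat for the other experts. Thus $f$ equals a constant $F(v_1,\dots,v_Q)$ on the whole product.

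**Step 2: increments along edges.** For an oriented edge $e=(v,v')$, let
$$D_{q,e}(v_{-q})=F(v',v_{-q})-F(v,v_{-q}).$$
By (1), $c\cdot D_{q,e}$ is nonnegative on $N(v')$ and nonpositive on $N(v)$. It therefore vanishes on the wall, and $D_{q,e}$ is a nonnegative multiple of $v'-v$.

Moving another expert $r$ along an edge $e'$ changes $D_{q,e}$ by the same vector as moving $q$ along $e$ changes $D_{r,e'}$. This vector is parallel to both edges, so it vanishes unless they are parallel.

Let $z$ be the direction of $e$. Apply connectivity to the two sets $C\cap\{\pm z\cdot c>0\}$. The edges obtained are not parallel to $z$. If $z$ is not a ballot direction, some cell meets both sets, so $D_{q,e}$ is constant. If $z$ is a ballot, $D_{q,e}$ depends only on the votes $\sigma_z(v_r)$ for $r\ne q$.

**Step 3: removing the votes.** For each ballot $z$, orient the edges parallel to it in direction $z$, and fix one of them, $e_z=(v^0,v^1)$. Define $G_z:\{0,1\}^Q\to\mathbb R$ by
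$$F(v^{s_1},\dots,v^{s_Q})-F(v^0,\dots,v^0)=G_z(s)z.$$
For $e$ parallel to $z$, the difference $D_{q,e}-D_{q,e_z}$ is constant. Indeed, changing the vote of $r$ by moving along $e_z$ changes both terms equally, because $D_{r,e_z}$ depends on $v_q$ only through $\sigma_z(v_q)$.

Consequently, every edge increment of $F-\sum_zG_z(\sigma_z(v_1),\dots,\sigma_z(v_Q))z$ is independent of the other experts. By connectivity, this function has the form $\sum_qR_q(v_q)$.

**Step 4: positivity.** Let $m_{q,z}$ be the smallest increment of $G_z$ in coordinate $q$. Put
$$g_z(s)=G_z(s)-\sum_qm_{q,z}s_q,\qquad X_q(v)=R_q(v)+\sum_zm_{q,z}\sigma_z(v)z.$$
Then (5) holds, and $g_z$ is nondecreasing with $g_z(\mathbf 0)=0$.

For each $q$ and $e$, we can choose the other decisions so that moving $q$ along $e$ changes no $g_z$. For that choice, the increment of $X_q$ equals $D_{q,e}$. So $X_q$ is edge-monotone. Set $P_q=\operatorname{conv}X_q(V)$.

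Unanimity gives
$$v=\sum_qX_q(v)+\sum_zg_z(\mathbf 1)\sigma_z(v)z.\tag{13}$$
The support functions of the two sides of (4) therefore agree on all cells. Both sides are polyhedra with the same recession cone, so they are equal.

**Converse.** Under (4), the convex functions $h_{P_q}$ are linear on each cell, so $X_q$ is well defined. For general reports, use a fixed choice of optimum over $P_q$ and the votes $\mathbb 1\{z\cdot c_q>0\}$. Each term of (5) satisfies (1). Equation (4) gives feasibility and unanimity. ∎

### Proof of Corollary 1

1. Let all experts report the same objective in $N(v)$, and move expert $q$ to an adjacent cell $N(v')$. A majoritarian outcome does not change. The changes in $X_q$ and in the vote term are both nonnegative multiples of $v'-v$, so both vanish. Hence every $P_q$ is a point, and (4) gives the claim. The converse follows from Theorem 1.

2. Average (5) over all permutations of the experts and use (13).

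3. Let the experts' optima include $n+1$ affinely independent vertices. Their centroid is interior, so it is optimal for no nonzero objective. ∎

### Proof of Corollary 2

The map $Y$ is edge-monotone by the choice of $\ell_z$. Applying (13) along a shortest edge parallel to $z$ gives $g_z(\mathbf 1)\le\ell_z$. It also gives
$$\sum_qX_q(v)=Y(v)+\sum_z(\ell_z-g_z(\mathbf 1))\sigma_z(v)z.$$
Write the gap as $c^*\cdot[F(v^*,\dots,v^*)-F(v_1,\dots,v_Q)]$. We have $c^*\cdot z\ge0$ if $\sigma_z(v^*)=1$, and $c^*\cdot z\le0$ otherwise. Hence every vote term contributes a nonnegative amount. The remaining terms have expectation
$$\gamma+\sum_z(\ell_z-g_z(\mathbf 1))\,(c^*\cdot z)\,\mathbb E[\sigma_z(v^*)-\sigma_z(v_1)]\ \ge\ \gamma.$$
For the second claim, take $X_q=Y/Q$ and $g_z(s)=\ell_z\mathbb 1\{\sum_qs_q>Q/2\}$. These satisfy (13), and hence (4). By the law of large numbers, the expected contribution of the votes tends to zero. ∎

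### Proof of Theorem 3

For the converse, write $Z$ as in (2) and let $f_Q=x_0+\int z\,s_Q(z)\,d\mu(z)$. Here $s_Q(z)=1$ if a majority has $z\cdot c_q>0$, and $s_Q(z)=-1$ otherwise. This rule is truthful and takes values in $Z$. If $z\cdot c\ne0$, each report has the correct sign with probability
$$\tfrac12+\tfrac12\Pr\big[|z\cdot\xi_1|<|z\cdot c|\big]>\tfrac12.$$
The law of large numbers and dominated convergence give $U=h_Z$.

Now let $f_Q$ be any truthful rules. Averaging over permutations of the experts leaves $U$ unchanged, so we may assume that they are anonymous. Let $R$ be the full-measure set of vectors that are regular for every $f_Q$, and fix $a\in R$. Limits in $Q$ are taken along a fixed nonprincipal ultrafilter on the odd integers. Limits of sets are in the Hausdorff metric. All of them exist by compactness.

**Step 1: the set $Z$.** For odd $b\le Q$, let $L(Q,b)\subseteq K$ be the menu of $b$ experts when the others are evenly split between $a$ and $-a$. It increases with $b$. For $0<\eta<1$, define
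$$b_\eta=2\lfloor\eta Q/2\rfloor+1,\qquad L_\eta=\lim_QL(Q,b_\eta),\qquad Z=\bigcap_{\eta>0}L_\eta.$$
Then $Z\subseteq K$ is nonempty, compact and convex, and $L_\eta\to Z$ as $\eta\to0$.

**Step 2: $Z$ is a zonoid.** Fix $k=2m+1$ and $\eta<1/(k+1)$. Form $k$ merged blocks of size $b_\eta$, and split the other experts evenly between $a$ and $-a$. This gives a truthful rule for $k$ experts with values in $L^+=L(Q,kb_\eta)$. Put $L^-=L(Q,b_\eta)$.

Take the limit in $Q$, and then an ultrafilter limit along a sequence $\eta\to0$. For large $Q$ we have $b_\eta\le kb_\eta\le b_{(k+1)\eta}$, so both $L^-$ and $L^+$ tend to $Z$. The rules tend to a truthful rule $g$ with values in $Z$.

Before the limit, let $M$ be the menu of $m+1$ of the blocks when the other $m$ report $v_1,\dots,v_m\in R$. If those blocks instead report $\pm a$, the menu contains $L^-$, because $m$ of the free blocks can cancel them. By Lemma EC.4, the average width over the $2^m$ sign changes of the $v_j$ is therefore at least $w_{L^-}$. Each of these menus lies in $L^+$, so
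$$0\le h_{L^+}-h_M\le w_{L^+}-w_M\le2^m\,(w_{L^+}-w_{L^-}).$$
In the limit, $c\cdot g=h_Z(c)$ whenever $m+1$ experts report $c$ and the other reports lie in $R$.

Choose $o\in R$ at which $h_Z$ is differentiable, and fix $m$ experts of $g$ at $o$. The remaining $m+1$ experts have a truthful unanimous rule on $Z$. Each can force $\nabla h_Z(o)$ for almost all reports of the others. Since $m$ is arbitrary, Proposition EC.3 shows that $Z$ is a zonoid.

**Step 3: weak signals.** Let $\varphi$ be the noise density. The function
$$\psi(v)=\min\{\varphi(v-tc),\varphi(v+tc)\}$$
is even, and $\delta=1-\int\psi$ tends to zero as $t\to0$.

Couple the reports under the true objectives $tc$ and $-tc$ as follows. Each expert independently joins a set $S$ with probability $\delta$. An expert outside $S$ makes the same report in both cases, drawn from $\psi/(1-\delta)$. An expert in $S$ draws from the respective residual law.

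Both outcomes lie in the menu of $S$, so their values under $c$ differ by at most its width at $c$. The reports outside $S$ are independent, symmetric, and almost surely regular. By Lemma EC.4, the expected width is unchanged if we replace them by independent uniform choices from $\{a,-a\}$.

Let $I$ be the absolute difference between the resulting numbers of reports $a$ and $-a$. The menu of $S$ then lies in $L(Q,|S|+I)$, and $(|S|+I)/Q\to\delta$ in probability. A lower limit is at most the ultrafilter limit, so for every $\eta\in(\delta,1)$,
$$\frac{U(tc)+U(-tc)}t\le w_{L_\eta}(c).$$
Let $t\to0$ and then $\eta\to0$. ∎

### Proof of Theorem 4

1. Suppose $U(c)+U(-c)\ge\lambda w_K(c)$ for all $c$. Theorem 3 gives a zonoid $Z\subseteq K$ with $w_Z\ge\lambda w_K$, so $\lambda\le\zeta(K)$. The converse part of Theorem 3 attains $\zeta(K)$.

2. If $U=h$, there is a zonoid $Z\subseteq K$ with $w_Z=w_K$, which forces $Z=K$. The converse is again Theorem 3.

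3. The upper bound follows from Statement 1. If $K=-K$ and $Z$ attains $\zeta(K)$, then $Z_0=(Z-Z)/2$ is an origin-centered zonoid with $\zeta(K)h\le h_{Z_0}\le h$. Theorem 3 attains $U=h_{Z_0}$. Support functions of origin-centered zonoids are exactly the functions $\|Tc\|_{L_1}$, so the best constant in this comparison is $1/d_1(K)$.

4. By John's theorem, $K$ contains an ellipsoid whose dilation about its center by the factor $n$ contains $K$. The factor $\sqrt n$ suffices if $K=-K$. Ellipsoids are zonoids, which gives the lower bounds. The upper bound follows from $Z\subseteq K$. ∎
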